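# A Logarithmic Threshold for Systems of Vector Equilibrium Problems with Shared Block Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study arbitrary families of vector equilibrium problems posed on the same product of $n$ compact convex subsets of $\mathbb R^d$. Under a standard openness assumption, we prove that a common weak solution exists if, at each point, any $k$ of the problems share a quasiconvex criterion that depends on a single factor, where $k$ is logarithmic in $n$. When the ordering cones may vary with the point, the least such $k$ is $\ln n/\ln(1+1/d)+O(\ln\ln n)$ for fixed $d$. For criteria depending on all the variables, the classical threshold is $nd+1$. For vector optimization problems with fixed finite sets of continuous quasiconvex single-factor criteria, we obtain the same upper bound and a lower bound of order $(\ln n/\ln\ln n)^{1/3}$. As an application, we reduce the Kaiser–Rabinovich bound in the multicomponent Helly theorem from order $(\ln n)^d$ to order $\ln n$ for fixed $d\ge2$, and we show that no bound independent of $n$ exists.

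**Key Words.** System of vector equilibrium problems, system of vector optimization problems, weak efficiency, fixed points, Helly-type theorems.

## 1. Introduction and Preliminaries

In 1985, Pang (Ref. 1) modeled a number of equilibrium problems as variational inequalities over product sets. Ansari, Schaible, and Yao (Ref. 2) passed to systems of vector equilibrium problems and solved them by a collective fixed-point theorem from Ref. 3. For later work, see for example Refs. 4–5. In the existence theorems of Ref. 2, each member of the system tests deviations in its own block of variables.

Reference 2 also posed a more demanding problem, the system of vector optimization problems. It asks for one point that is weakly efficient, on the whole product, for each of several vector functions $\varphi_i$. The results obtained there assume that, at every $x$, there is a linear map $T_i$ with $\varphi_i(y)-\varphi_i(x)\geqslant T_i(y_i-x_i)$ for all $y$. Taking $y_i=x_i$ and interchanging $x$ and $y$, we see that $\varphi_i$ then depends on $x_i$ alone, since the cone is pointed. Thus, these results do not cover problems that compete for the same variables.

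For competing problems, some agreement among the objectives is needed. The classical condition comes from the theory of voting (Refs. 6–9). On a compact convex set of dimension $m$, problems with finitely many continuous quasiconvex criteria have a common weakly efficient point if any $m+1$ of them share a criterion. The number $m+1$ is sharp: take the squared distances to the vertices of an $m$-simplex, and let each problem omit one of them. For $n$ blocks of dimension $d$, this condition involves $nd+1$ problems at a time.

In this paper, each problem may involve all the blocks, but each shared scalar criterion concerns a single block, such as one region or one period. We show that the threshold then drops from $nd+1$ to at most

$$\frac{\ln n}{\ln(1+1/d)}+O(\ln\ln n),\qquad d\text{ fixed}.$$

For a million planar blocks, for instance, 55 replaces 2,000,001. We prove that this asymptotic expression is exact when the ordering cones may depend on the point. For fixed sets of criteria, we prove a lower bound of order $(\ln n/\ln\ln n)^{1/3}$; the exact order in that case remains open.

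The closest earlier work is that of Kaiser and Rabinovich (Ref. 10), which extends a theorem of Tardos (Ref. 11). Their multicomponent Helly theorem corresponds to fixed criteria that are squared distances, and it gives the bound $(\lfloor\log_2(n+1)\rfloor+1)^d$. This is slightly better than ours for $d=1$, but it has a higher order in $n$ for every $d\ge2$. We know of no earlier lower bound for their problem that tends to infinity with $n$. A related logarithmic upper bound, for covering the pieces of several divided intervals, is due to Nyman, Su, and Zerbib (Ref. 12).

We prove a fixed-point theorem and the existence result in Section 2, and the two lower bounds in Section 3. Section 4 treats vector variational inequalities, infinite products, criteria depending on overlapping groups of blocks, and the Helly problem.

Write $[n]=\{1,\dots,n\}$. Let $K_1,\dots,K_n$ be nonempty compact convex subsets of $\mathbb R^d$, $d\ge1$, called blocks, and let

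$$K=\prod_{j=1}^nK_j.$$

Let $I$ be any nonempty index set. For each $i\in I$, let $Y_i$ be a topological vector space and let $f_i:K\times K\to Y_i$. For each $x\in K$, let $C_i(x)\subset Y_i$ be a closed convex cone with nonempty interior, not necessarily pointed. We seek $\bar x\in K$ such that

$$\text{(SVEP)}\qquad f_i(\bar x,y)\notin-\operatorname{int}C_i(\bar x),\qquad\text{for all }y\in K,\ i\in I.$$

In Ref. 2, the problems are indexed by the blocks, and $f_i$ depends on $y$ only through $y_i$. We impose neither restriction. Put

$$P_i(x)=\{y\in K:f_i(x,y)\in-\operatorname{int}C_i(x)\}.$$

We use the following assumptions.

**(H)** For each $i\in I$ and $y\in K$, the set $\{x\in K:y\in P_i(x)\}$ is open in $K$.

**(S$_k$)** For each $x\in K$ and all $i_1,\dots,i_k\in I$, not necessarily distinct, there are $j\in[n]$ and a quasiconvex function $g:K_j\to\mathbb R$ such that

$$g(y_j)<g(x_j),\qquad\text{for all }y\in P_{i_1}(x)\cup\dots\cup P_{i_k}(x).$$

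Let $\nu(n,d)$ be the least $k$ such that every (SVEP) satisfying (H) and (S$_k$), on every such $K$, has a solution.

The main example is the following. A *block criterion* is a continuous quasiconvex function on $K$ that depends on only one block. For each $i\in I$, let $S_i$ be a nonempty finite set of block criteria. Let $S_i(x)$ be a nonempty subset of $S_i$ such that $\{x:\varphi\in S_i(x)\}$ is closed for every $\varphi\in S_i$. We seek $\bar x\in K$ such that, for each $i\in I$,

$$\text{(SVOP)}\qquad\text{no }y\in K\text{ satisfies }\varphi(y)<\varphi(\bar x)\text{ for all }\varphi\in S_i(\bar x).$$

This is the (SVEP) with

$$f_i(x,y)=(\varphi(y)-\varphi(x))_{\varphi\in S_i},\qquad C_i(x)=\{u\in\mathbb R^{S_i}:u_\varphi\ge0\text{ for }\varphi\in S_i(x)\}.$$

Assumption (H) holds, because the set in question is

$$\bigcap_{\varphi\in S_i}\bigl(\{x:\varphi\notin S_i(x)\}\cup\{x:\varphi(y)<\varphi(x)\}\bigr).$$

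We call the (SVOP) *$k$-sharing* if, at each $x$, any $k$ or fewer of the sets $S_i(x)$ have a common element. This implies (S$_k$).

We say that the criteria are *fixed* if $S_i(x)=S_i$ for all $i$ and $x$. A solution is then a common weakly efficient point, as in Ref. 2. Let $\nu_0(n,d)$ be the least $k$ such that every $k$-sharing (SVOP) with fixed criteria has a solution. Clearly, $\nu_0(n,d)\le\nu(n,d)$.

Besides the theorems of Helly, Carathéodory, and Kakutani, we need three lemmas. For $w\in K_j$, write

$$\varphi_{j,w}(y)=\|y_j-w\|^2.$$

**Lemma 1.1.** Let $W_j\subset K_j$, $j\in[n]$, be finite sets, and let $x\in K$. If $x_j\notin\operatorname{co}W_j$ for every $j$, then there is $y\in K$ with $\varphi_{j,w}(y)<\varphi_{j,w}(x)$ for all $j\in[n]$ and $w\in W_j$.

**Proof.** If $W_j=\emptyset$, take $y_j=x_j$. Otherwise, let $y_j$ be the projection of $x_j$ onto $\operatorname{co}W_j$. Then $\|x_j-w\|^2\ge\|x_j-y_j\|^2+\|y_j-w\|^2$ for $w\in W_j$. □

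**Lemma 1.2.** See Ref. 13. Let $A_1,\dots,A_m$ have at most $k$ elements each, and let $T_1,\dots,T_m$ have at most $t$ elements each. If $A_l\cap T_h=\emptyset$ exactly when $l=h$, then $m\le\binom{k+t}{k}$.

**Lemma 1.3.** See Ref. 14. Let $X$ be a sum of $n$ independent random variables with values in $[0,1]$, and let $\varepsilon>0$. Each of the events $X\ge\mathbb EX+n\varepsilon$ and $X\le\mathbb EX-n\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.

## 2. Existence Results

The basic numerical condition is

$$k\ge d\qquad\text{and}\qquad n\binom kd<\Bigl(1+\frac1d\Bigr)^{k-d}.\tag{1}$$

We apply the Kakutani theorem to sets of centerpoints (Ref. 15), one for each block. A single random sample then serves all the blocks. The estimate for one block is an instance of the sample compression argument; see Ref. 16.

**Lemma 2.1.** Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$. Suppose that $z$ belongs to every convex set of measure greater than $d/(d+1)$. If $k\ge d$ and $\xi_1,\dots,\xi_k$ are independent with distribution $\mu$, then

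$$\Pr\bigl(z\notin\operatorname{co}\{\xi_1,\dots,\xi_k\}\bigr)\le\binom kd\Bigl(\frac d{d+1}\Bigr)^{k-d}.$$

**Proof.** We may assume that $z=0$. For each $B\subset[k]$ with $|B|=d$, let $v_B$ be the point of least norm in $\operatorname{co}\{\xi_l:l\in B\}$. Let $\mathcal E_B$ be the event that $v_B\ne0$ and $\langle v_B,\xi_l\rangle>0$ for all $l\notin B$. An open half-space not containing $0$ has measure at most $d/(d+1)$. Conditioning on $(\xi_l)_{l\in B}$, we get

$$\Pr(\mathcal E_B)\le(d/(d+1))^{k-d}.$$

Suppose that $0\notin\operatorname{co}\{\xi_1,\dots,\xi_k\}$, and let $v$ be the point of least norm in this hull. Then $\langle v,\xi_l\rangle\ge\|v\|^2>0$ for all $l$, and $v$ is a convex combination of those $\xi_l$ for which $\langle v,\xi_l\rangle=\|v\|^2$. These points lie in a hyperplane, so at most $d$ of them are needed. Hence, $v=v_B$ for some $B$, and $\mathcal E_B$ occurs. Summing over $B$ gives the result. □

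**Theorem 2.1.** Assume (1). Let $P:K\to2^K$ have nonempty values, and let $P^{-1}(y)=\{x:y\in P(x)\}$ be open for each $y\in K$. Then, there are $\bar x\in K$ and $y^1,\dots,y^k\in P(\bar x)$ such that

$$\bar x_j\in\operatorname{co}\{y^1_j,\dots,y^k_j\},\qquad\text{for every }j\in[n].$$

**Proof.** Choose a finite set $F\subset K$ such that the sets $P^{-1}(y)$, $y\in F$, cover $K$. Let $\{\beta_y\}_{y\in F}$ be a subordinate continuous partition of unity. For $A\subset F$, put $\mu_x(A)=\sum_{y\in A}\beta_y(x)$, and define

$$M_j(x)=\bigcap\bigl\{\operatorname{co}\{y_j:y\in A\}:\ A\subset F,\ \mu_x(A)>d/(d+1)\bigr\}.$$

This is a compact convex subset of $K_j$. Any $d+1$ of the sets $A$ occurring here have a common element, since their complements have total measure less than one. By the Helly theorem, $M_j(x)\ne\emptyset$.

For each $A$, the inequality $\mu_x(A)>d/(d+1)$ defines an open set of points $x$. Therefore, $M_j$ has a closed graph. By the Kakutani theorem, there is $\bar x\in\prod_jM_j(\bar x)$.

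Draw $y^1,\dots,y^k$ independently from $\mu_{\bar x}$. With probability one, they belong to $P(\bar x)$. Lemma 2.1 applies to $\bar x_j$ and to the image of $\mu_{\bar x}$ in $K_j$. Thus, the probability that the required inclusion fails for some $j$ is at most

$$n\binom kd(d/(d+1))^{k-d}<1.\qquad\square$$

**Theorem 2.2.** Assume (1), (H), and (S$_k$). Then, the (SVEP) has a nonempty compact set of solutions. In particular, every $k$-sharing (SVOP) has a solution.

**Proof.** Let $P(x)=\bigcup_{i\in I}P_i(x)$. By (H), each $P^{-1}(y)$ is open. Hence, the solution set $\{x:P(x)=\emptyset\}$ is compact.

Suppose that it is empty. Take $\bar x,y^1,\dots,y^k$ from Theorem 2.1, with $y^l\in P_{i_l}(\bar x)$. Let $j$ and $g$ be given by (S$_k$) for $\bar x,i_1,\dots,i_k$. By quasiconvexity,

$$g(\bar x_j)\le\max_{l\in[k]}g(y^l_j)<g(\bar x_j),$$

a contradiction. □

**Remark 2.1.** Condition (1) holds whenever

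$$k>2(d+1)\bigl[1+\ln n+d\ln(2d+2)\bigr].\tag{2}$$

Indeed, $(k-d)\ln(1+1/d)\ge k/(d+1)-1$, while the inequality $\ln(eu)\le u$ gives

$$\ln\binom kd\le d\ln(ek/d)\le d\ln(2d+2)+k/(2d+2).$$

## 3. Nonexistence Results

We first show that the exponential rate in (1) is optimal. A *transversal* of a family of sets is a set that meets every member. Minimality is understood with respect to inclusion. The next lemma is a standard use of the set-pair method; compare Ref. 17.

**Lemma 3.1.** Let $\mathcal Z$ be a finite family of sets with at most $k$ elements each. The union of its minimal transversals of size at most $t$ has at most $k(t+1)^k$ elements.

**Proof.** Choose a minimal subfamily $\mathcal Z'$ having the same transversals of size at most $t$ as $\mathcal Z$. For each $A\in\mathcal Z'$, some set $T_A$ of size at most $t$ misses $A$ and meets all the other members of $\mathcal Z'$. By Lemma 1.2,

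$$|\mathcal Z'|\le\binom{k+t}k\le(t+1)^k.$$

Let $T$ be a minimal transversal of $\mathcal Z$ with $|T|\le t$. Then $T\cap\bigcup\mathcal Z'$ is a transversal of $\mathcal Z'$, and hence of $\mathcal Z$. Therefore, $T\subset\bigcup\mathcal Z'$. □

The following proof uses a random code with a separation property similar to that of secure frameproof codes (Ref. 18).

**Theorem 3.1.** Let $k\ge d$ and $n>8k^3(1+1/d)^k$. On the product of $n$ standard $d$-simplices, there is a finite $k$-sharing (SVOP) with no solution. Its criteria are squared distances to vertices, and its sets $S_i(x)$ vary with $x$.

**Proof.** Put

$$q=d+1,\qquad\rho=(d/q)^k,\qquad p=2k2^k,\qquad t=kp.$$

Let $\Sigma$ be a set with $(t+1)^{k+1}$ elements. Since $t+1\le e^{2k}$ and $\rho\ge2^{-k}$, we have

$$\ln|\Sigma|\le4k^2,\qquad p\rho\ge2k\ge2\ln q.$$

Call a subset of $\Sigma$ *small* if it is nonempty and has at most $k$ elements.

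*Step 1. Choice of a code.* There are maps $\theta_1,\dots,\theta_n:\Sigma\to[q]$ such that, for any pairwise disjoint small sets $A_1,\dots,A_p$,

$$\theta_j(A_1)\cap\dots\cap\theta_j(A_p)=\emptyset,\qquad\text{for some }j\in[n].\tag{3}$$

To see this, choose all the values $\theta_j(s)$ independently and uniformly. For given sets and a given $j$, the intersection is nonempty with probability at most

$$q(1-\rho)^p\le e^{-p\rho/2}.$$

There are at most $|\Sigma|^{kp}$ choices of the sets. Hence, (3) fails for some choice with probability at most $\exp(4k^3p-np\rho/2)<1$. Fix maps satisfying (3).

*Step 2. A selection along chains.* For $R\subset[n]\times[q]$, write $R_j=\{a:(j,a)\in R\}$. Call $R$ *proper* if $R_j\ne[q]$ for all $j$. For proper $R$, define

$$\mathcal Z(R)=\{A\subset\Sigma:A\text{ is small and }\theta_j(A)\cup R_j=[q]\text{ for all }j\}.$$

This family increases with $R$. For each of its members $A$, the set $\theta_j(A)$ contains the nonempty set $[q]\setminus R_j$. By (3), the family has no $p$ pairwise disjoint members. The union of a maximal disjoint subfamily is therefore a transversal of size at most $t$.

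By Lemma 3.1 and the inequality $|\Sigma|>k(t+1)^k$, we can choose $s(R)\in\Sigma$ lying in no minimal transversal of $\mathcal Z(R)$ of size at most $t$. We claim that, for any proper sets $R^1\subset\dots\subset R^m$, with repetitions allowed,

$$\{s(R^1),\dots,s(R^m)\}\notin\mathcal Z(R^1).\tag{4}$$

Indeed, take a minimal transversal $T_m$ of $\mathcal Z(R^m)$ of size at most $t$. It contains a minimal transversal $T_{m-1}$ of $\mathcal Z(R^{m-1})$. Continuing, we obtain $T_1\subset\dots\subset T_m$. Since $s(R^l)\notin T_l$ for each $l$, the set in (4) misses the transversal $T_1$ of $\mathcal Z(R^1)$. This proves the claim.

*Step 3. The system.* Let $K_j=\operatorname{co}\{e_1,\dots,e_q\}\subset\mathbb R^q$, which is isometric to a subset of $\mathbb R^d$. Denote the coordinates of $x_j$ by $x_{ja}$. Fix $\gamma$ with $1/q<\gamma<1/d$.

For proper $R$, let $U_R$ consist of the points $x\in K$ for which there is $\lambda\in(1/q,\gamma)$ with

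$$x_{ja}>\lambda\ \text{ for }(j,a)\in R,\qquad x_{ja}<\lambda\ \text{ for }(j,a)\notin R.$$

These sets are open. They cover $K$, because we can take $\lambda$ different from all the coordinates of $x$, and each block has a coordinate at most $1/q$. For a given $x$, the sets $R$ with $x\in U_R$ form a chain, and each of them contains every pair $(j,a)$ with $x_{ja}>\gamma$.

The problems are indexed by the pairs $i=(R,\omega)$, where $R$ is proper and $\omega\in[q]^n$. Let $V_i$ be the open set of those $x\in U_R$ such that, for every $j$,

$$x_{j\omega_j}>0\ \text{ if }\omega_j=\theta_j(s(R)),\qquad x_{j\omega_j}>\gamma\ \text{ otherwise}.$$

The sets $V_i$ cover $K$. Indeed, let $x\in U_R$. Take $\omega_j=\theta_j(s(R))$ if that coordinate of $x_j$ is positive. If it is zero, some other coordinate is at least $1/d>\gamma$, and we take its index as $\omega_j$.

Let $S_i$ consist of all the criteria $\varphi_{j,e_a}$, and put

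$$S_i(x)=\begin{cases}\{\varphi_{j,e_a}:j\in[n],\ a\ne\omega_j\},&x\in V_i,\\ S_i,&x\notin V_i.\end{cases}$$

Each set $\{x:\varphi\in S_i(x)\}$ equals $K$ or $K\setminus V_i$, so it is closed. If $x\in V_i$, then $x_j\notin\operatorname{co}\{e_a:a\ne\omega_j\}$ for every $j$. By Lemma 1.1, $x$ does not solve problem $i$. Thus, the system has no solution.

*Step 4. The sharing property.* Fix $x$ and at most $k$ problems. Those with $x\notin V_i$ use all the criteria and may be discarded. If any remain, write them as $(R^l,\omega^l)$, $l\in[m]$, with $R^1\subset\dots\subset R^m$.

The set $A=\{s(R^1),\dots,s(R^m)\}$ is small. By (4), there are $j$ and $a$ with

$$a\notin\theta_j(A)\cup R^1_j.$$

For each $l$, either $\omega^l_j=\theta_j(s(R^l))\in\theta_j(A)$, or $x_{j\omega^l_j}>\gamma$ and hence $\omega^l_j\in R^1_j$. In both cases, $\omega^l_j\ne a$. Therefore, all the given problems use $\varphi_{j,e_a}$ at $x$. □

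**Corollary 3.1.** For each fixed $d$, as $n\to\infty$,

$$\nu(n,d)=\frac{\ln n}{\ln(1+1/d)}+O(\ln\ln n).$$

The same formula holds for the least $k$ for which the conclusion of Theorem 2.1 is always valid.

**Proof.** Put $\lambda=\ln(1+1/d)$. For large $n$, the integer $\lceil(\ln n+(d+1)\ln\ln n)/\lambda\rceil$ satisfies (1), and $\lfloor(\ln n-4\ln\ln n)/\lambda\rfloor$ satisfies the assumptions of Theorem 3.1. The last statement follows because the proof of Theorem 2.2 uses (1) only through the conclusion of Theorem 2.1. □

For fixed criteria, problems that exclude distant points must also share a criterion, so a different construction is needed. We use finite digraphs without short cycles in which every small set of vertices has a common successor. Their existence was proved in Ref. 19 by additive number theory. We give a direct proof with the size estimate that we need.

**Lemma 3.2.** Let $2\le k\le L$ be integers. There are a set $\Sigma$ with

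$$2L^k\le|\Sigma|\le(k+1)^{2L^k}$$

and a map $\sigma$, assigning an element of $\Sigma$ to each subset of size at most $L$, with the following property. No such subsets $E_1,\dots,E_m$, $1\le m\le k$, satisfy

$$\sigma(E_1)\in E_2,\ \dots,\ \sigma(E_{m-1})\in E_m,\ \sigma(E_m)\in E_1.\tag{5}$$

**Proof.** Let $\Sigma$ consist of the vectors in $\{0,\dots,k\}^{2L^k}$ having at most $L^{k-h}$ entries equal to $h$, for each $h\in[k]$. It contains all the vectors with a single nonzero entry, so the size bounds hold.

Given $E\subset\Sigma$ with $|E|\le L$, let $u$ be the coordinatewise maximum of its elements, with $u=0$ if $E=\emptyset$. At most $L+\dots+L^k<2L^k$ entries of $u$ are nonzero. Choose a position $c(E)$ at which $u$ vanishes. Define $\sigma(E)$ by lowering each positive entry of $u$ by one and putting $k$ in position $c(E)$. This vector has one entry equal to $k$, and at most $L\cdot L^{k-h-1}$ entries equal to $h$ for $1\le h<k$. Thus, it belongs to $\Sigma$.

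Every entry of $\sigma(E)$ is at least the corresponding entry of any $v\in E$, minus one. If (5) held, the entry of $\sigma(E_m)$ in position $c(E_1)$ would be at least $k-m+1>0$. But all the elements of $E_1$ vanish in that position. □

**Theorem 3.2.** There is an absolute constant $C$ with the following property. If $k\ge2$ and $n\ge\exp(Ck^3\ln k)$, then, on a product of $n$ compact intervals, there is a finite $k$-sharing (SVOP) with fixed criteria of the form $\varphi_{j,w}$ and with no solution.

**Proof.** Put

$$b=6k,\qquad M=b^k,\qquad\rho=M^{1-k},\qquad N=M^{2k},\qquad L=kN.$$

Take $\Sigma$ and $\sigma$ from Lemma 3.2. Let $W=\{0,\dots,M-1\}$, and write its elements with $k$ digits in base $b$. For $w\in W$ and $0\le l\le k$, let $Q_l(w)$ be the set of elements having the same $l$ leading digits as $w$. It consists of consecutive integers.

*Step 1. A moment estimate.* Choose $\theta_j(s)\in W$ independently and uniformly, for $j\in[n]$ and $s\in\Sigma$. A *list* is a sequence $A=(s_1,\dots,s_k)$ of distinct elements of $\Sigma$. Block $j$ is *aligned* with $A$ if there is $w\in W$ such that

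$$\theta_j(s_h)=\min Q_h(w),\qquad\text{for all }h\in[k].\tag{6}$$

In that case, $w=\theta_j(s_k)$. The probability of alignment is $\rho$.

A *test* is a pair $\tau=(A,l)$ with $l\in[k]$. Its *tail* is $\{s_l,\dots,s_k\}$. For $u\in W$, let $\psi_\tau(j,u)=1$ if $j$ is aligned with $A$ and $u\in Q_l(\theta_j(s_k))$, and let $\psi_\tau(j,u)=0$ otherwise. A sequence of tests is *fresh* if the tail of each test is disjoint from the lists of all the earlier tests.

We claim that, for every fresh sequence $\tau_1,\dots,\tau_N$ and every $j$,

$$\mathbb E\max_{u\in W}\sum_{r=1}^N\psi_{\tau_r}(j,u)\le2N\rho/b.\tag{7}$$

Let $\mathbb E_r$ denote conditional expectation given the values of $\theta_j$ outside the tail of $\tau_r=(A,l)$. Let $\alpha_r$ be the corresponding conditional probability of alignment with $A$, so that $\mathbb E\alpha_r=\rho$.

Given these values, the elements $w$ satisfying (6) for all $h<l$ form either the empty set or a single set $Q_{l-1}(w_0)$. Each of them satisfies the remaining equations with the same conditional probability. At most a fraction $1/b$ of them have $u\in Q_l(w)$. Hence,

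$$\mathbb E_r\psi_{\tau_r}(j,u)\le\alpha_r/b,\qquad\text{for all }u\in W.$$

Put $\chi_r(u)=\psi_{\tau_r}(j,u)-\mathbb E_r\psi_{\tau_r}(j,u)$. Then $|\chi_r(u)|\le1$, and $\chi_r(u)$ depends only on the values of $\theta_j$ on the list of $\tau_r$. For $r<r'$, freshness gives

$$\mathbb E[\chi_r(u)\chi_{r'}(u)]=\mathbb E[\chi_r(u)\,\mathbb E_{r'}\chi_{r'}(u)]=0.$$

Therefore, the left-hand side of (7) is at most

$$\frac{N\rho}b+\Bigl[\sum_{u\in W}\mathbb E\Bigl(\sum_{r=1}^N\chi_r(u)\Bigr)^2\Bigr]^{1/2}\le\frac{N\rho}b+\sqrt{MN}.$$

Since $N\rho^2=M^2\ge Mb^2$, this proves (7).

*Step 2. Choice of a code.* We require the following two properties.

(a) Every list is aligned with more than $n\rho/2$ blocks.

(b) Every fresh sequence $\tau_1,\dots,\tau_N$ satisfies

$$\sum_{j=1}^n\max_{u\in W}\sum_{r=1}^N\psi_{\tau_r}(j,u)\le\frac{3nN\rho}b=\frac{nN\rho}{2k}.$$

By (7) and Lemma 1.3, each individual requirement fails with probability at most $\exp(-2n\rho^2/b^2)$. There are at most $2(k|\Sigma|^k)^N$ requirements. Thus, they can all be met if

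$$n>\frac{b^2}{2\rho^2}\ln\bigl[2(k|\Sigma|^k)^N\bigr].$$

We have $\ln L=O(k^2\ln k)$ and $\ln|\Sigma|\le2L^k\ln(k+1)$. Hence, the right-hand side is less than $\exp(Ck^3\ln k)$ for an absolute constant $C$. Fix maps $\theta_j$ satisfying (a) and (b).

*Step 3. The system.* For $z\in W^n$, call a test $\tau$ *bad for $z$* if

$$\sum_{j=1}^n\psi_\tau(j,z_j)>\frac{n\rho}{2k}.$$

By (b), a fresh sequence of tests that are bad for $z$ has fewer than $N$ terms. Choose one that cannot be extended, possibly the empty sequence, and let $E(z)$ be the union of its lists. Then $|E(z)|\le L$, and

$$\text{a test whose tail misses }E(z)\text{ is not bad for }z.\tag{8}$$

Put $s(z)=\sigma(E(z))$. For each $j$, let $W_j(z)$ be that one of the sets

$$\{w\in W:w<z_j\},\qquad\{w\in W:w>z_j\}$$

which contains $\theta_j(s(z))$. If $\theta_j(s(z))=z_j$, take either nonempty one.

Let $K=[0,M-1]^n$ and $I=W^n$, and give problem $z$ the fixed criteria

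$$S_z=\{\varphi_{j,w}:j\in[n],\ w\in W_j(z)\}.$$

For $x\in K$, take $z_j=\lfloor x_j\rfloor$. Then

$$x_j\notin\operatorname{co}W_j(z),\qquad\text{for all }j.\tag{9}$$

By Lemma 1.1, the system has no solution.

*Step 4. The sharing property.* Let $z^1,\dots,z^k\in W^n$. On the set $\{s(z^1),\dots,s(z^k)\}$, draw an arc from $s$ to $s(z^h)$ whenever $s\in E(z^h)$. By Lemma 3.2, this digraph has no loop and no directed cycle. Order its vertices as $s_1,\dots,s_m$ so that all the arcs point forward. Since $|\Sigma|\ge kL+k$, we can complete this sequence to a list $A=(s_1,\dots,s_k)$ using elements outside $\bigcup_hE(z^h)$.

Define $l(h)$ by $s(z^h)=s_{l(h)}$. The tail of the test $(A,l(h))$ misses $E(z^h)$. By (8), there are at most $n\rho/(2k)$ blocks $j$ with $\psi_{(A,l(h))}(j,z^h_j)=1$. By (a), some block $j$ aligned with $A$ avoids all these $k$ exceptional sets.

Put $w=\theta_j(s_k)$. For each $h$, the set $Q_{l(h)}(w)$ of consecutive integers contains $w$ and $\theta_j(s(z^h))$, but not $z^h_j$. Hence, $w$ and $\theta_j(s(z^h))$ lie strictly on the same side of $z^h_j$. Thus, $w\in W_j(z^h)$ for every $h$, and the $k$ problems share $\varphi_{j,w}$. □

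Since an interval embeds in $\mathbb R^d$, Theorems 2.2 and 3.2 give the following result.

**Corollary 3.2.** There is an absolute constant $c>0$ such that, for each fixed $d$ and all large $n$,

$$c\Bigl(\frac{\ln n}{\ln\ln n}\Bigr)^{1/3}\le\nu_0(n,d)\le\frac{\ln n}{\ln(1+1/d)}+O(\ln\ln n).$$

## 4. Applications

For each $j\in[n]$, let $Z_j$ be a normed space, and let $A_j:K\to L(\mathbb R^d,Z_j)$ be continuous. Let $C_i$, $i\in I$, be closed convex cones with nonempty interior in $\prod_jZ_j$. The corresponding system of vector variational inequalities asks for $\bar x\in K$ such that

$$\text{(SVVI)}\qquad\bigl(A_j(\bar x)(y_j-\bar x_j)\bigr)_{j\in[n]}\notin-\operatorname{int}C_i,\qquad\text{for all }y\in K,\ i\in I.$$

**Theorem 4.1.** Assume (1). Suppose that, for all $i_1,\dots,i_k\in I$, there are $j\in[n]$ and a nonzero $\lambda\in Z_j^*$ such that $\lambda(u_j)\ge0$ for every $u\in C_{i_1}\cup\dots\cup C_{i_k}$. Then, the (SVVI) has a solution.

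**Proof.** Continuity gives (H). A nonzero continuous linear functional that is nonnegative on a cone is positive on its interior. Hence, (S$_k$) holds at $x$ with $g(y_j)=\lambda(A_j(x)y_j)$. Apply Theorem 2.2. □

Theorem 3.2 shows that no single sharing number works for all products. However, with fixed criteria, it suffices to count the blocks used by one of the problems.

**Theorem 4.2.** Consider the (SVOP) with fixed finite sets of block criteria on the product of an arbitrary family of nonempty compact convex subsets of $\mathbb R^d$. Suppose that the criteria of some problem $i_0$ involve at most $n$ blocks. If (1) holds and the system is $(k+1)$-sharing, then it has a solution.

**Proof.** The sets $S_i\cap S_{i_0}$ define a $k$-sharing system on at most $n$ blocks. Solve it by Theorem 2.2, and choose the remaining coordinates arbitrarily. A point that is weakly efficient for $S_i\cap S_{i_0}$ is weakly efficient for $S_i$. □

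In spatial or multiperiod models, a criterion may depend on several neighboring blocks. If the neighborhoods have bounded size and bounded overlap, a logarithmic sharing number still suffices.

**Theorem 4.3.** Let $\mathcal D$ be a family of nonempty subsets of $[n]$, each of size at most $r$, such that every $j$ belongs to at most $\Delta$ members. For each $i\in I$, let $S_i$ be a nonempty finite set of continuous quasiconvex functions on $K$, each depending only on the blocks in some member of $\mathcal D$. Let $k$ satisfy (1) with $rd$ in place of $d$. If any $r\Delta k$ or fewer of the sets $S_i$ have a common element, then the problems have a common weakly efficient point.

**Proof.** Each member of $\mathcal D$ meets at most $r(\Delta-1)$ others. By greedy coloring, $\mathcal D$ splits into at most $r\Delta$ classes of pairwise disjoint sets.

Suppose that there is no common weakly efficient point. Let $P(x)$ be the set of points that strictly improve on $x$ in all the criteria of some problem. It is nonempty, and each $P^{-1}(y)$ is open.

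Fix a class, and merge the blocks within each of its members. This represents $K$ as a product of at most $n$ sets, each of dimension at most $rd$. Apply Theorem 2.1 to $P$ on this product. As in the proof of Theorem 2.2, we obtain at most $k$ problems that share no criterion depending only on a member of this class. Collecting these problems over all the classes gives at most $r\Delta k$ problems with no common criterion, a contradiction. □

Finally, following Ref. 10, call an $n$-tuple $B=(B_1,\dots,B_n)$ of convex subsets of $\mathbb R^d$ a *convex $(n,d)$-body*. A family of such bodies is *strongly intersecting* if, for some $j$, their $j$th components have a common point. It is *weakly intersecting* if there are $x_1,\dots,x_n\in\mathbb R^d$ such that every member $B$ satisfies $x_j\in B_j$ for some $j$. Let $H(n,d)$ be the least $k$ such that a finite family is weakly intersecting whenever any $k$ or fewer of its members are strongly intersecting.

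**Theorem 4.4.** If (1) holds, then $H(n,d)\le k$. In particular,

$$H(n,d)\le1+2(d+1)\bigl[1+\ln n+d\ln(2d+2)\bigr].$$

Moreover, there is an absolute constant $c>0$ such that, for all $d$ and all large $n$,

$$H(n,d)\ge c\,(\ln n/\ln\ln n)^{1/3}.$$

**Proof.** Let any $k$ or fewer members of a finite family be strongly intersecting. For each such subfamily, choose an index $j$ and a common point of its $j$th components. Let $W_j$ be the set of points chosen with index $j$, and let $K_j$ be a closed ball containing $W_j$. Give the body $B$ the criteria $\varphi_{j,w}$ with $j\in[n]$ and $w\in W_j\cap B_j$. This system is $k$-sharing, so it has a solution $\bar x$ by Theorem 2.2. By Lemma 1.1, each $B$ satisfies

$$\bar x_j\in\operatorname{co}(W_j\cap B_j)\subset B_j,\qquad\text{for some }j.$$

This proves the first assertion, and the explicit bound follows from (2).

For the lower bound, take the bodies $(\operatorname{co}W_j(z))_{j\in[n]}$, $z\in W^n$, from the proof of Theorem 3.2, placed on a line in $\mathbb R^d$. Any $k$ of them are strongly intersecting by Step 4. If the whole family were weakly intersecting, the points $x_j$ could be taken in $[0,M-1]$, since all the components lie there. This contradicts (9). Hence, $H(n,d)>k$ whenever $k\ge2$ and $n\ge\exp(Ck^3\ln k)$. □
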